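# Learning Principal Curves without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kégl, Krzyżak, Linder, and Zeger proved that an empirically optimal polygonal line, with length at most $L$ and about $n^{1/3}$ segments, comes within $O(n^{-1/3})$ of the expected squared loss of a principal curve of length $L$. We give a short, self-contained proof in which no family of curves is covered or counted. The squared distance from a point to a curve is computed by a one-line recursion that walks along the curve, and each step adds to the Rademacher average at most a fixed multiple of the step size. For $k$ segments and data in a convex set of diameter $D$, this bounds the excess loss by $DL/k+8D(D+L)/\sqrt n$. The bound implies the original theorem, and its second term depends neither on $k$ nor on the dimension.

**Index Terms—** Principal curves, empirical risk minimization, Rademacher averages, Lindley recursion, vector quantization.

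## 1 INTRODUCTION

A principal curve summarizes the distribution of a random vector by a one-dimensional object which, unlike a principal component line, is allowed to bend. The notion is due to Hastie and Stuetzle [1], who based it on self-consistency. Kégl, Krzyżak, Linder, and Zeger [2] (hereafter KKLZ) asked instead for the curve of length at most $L$ that is closest to the random vector in mean square. Their main theorem says that such a curve can be learned from $n$ bounded observations. The best-fitting polygonal line of length at most $L$, with $k$ segments and $k$ proportional to $n^{1/3}$, has excess loss $O(n^{-1/3})$.

The KKLZ proof rests on an explicit $\varepsilon$-cover of the class of polygonal lines [2, Lemma 2], which is constructed and counted in Kégl's thesis [3]. It continues with Hoeffding's inequality, a union bound, the integration of a tail estimate, and a choice of $\varepsilon$. KKLZ also outline a shorter route to the same rate, in which the count is imported from the entropy bound of Kolmogorov and Tikhomirov [4] for Lipschitz functions. Smola et al. [5] developed covering number bounds for regularized principal manifolds. Biau and Fischer [6] used metric entropy to select the length and the number of segments from the data.

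To our knowledge, every previous proof of the theorem thus depends on counting approximate curves. In this paper, we replace the count by an identity for the minimum of a finite sequence. In Section 2 (Lemma 1), we use it to bound the amount by which the true loss exceeds the empirical loss, simultaneously for all curves of length at most $L$. The KKLZ theorem (Theorem 1) then follows in a few lines. The only probabilistic tools are symmetrization, scalar contraction, and a second moment calculation, and all three are written out in Appendix A.

These tools are standard [7], and our proof of the contraction inequality is the usual one, as in Meir and Zhang [8]. The closest earlier argument is that of Biau, Devroye, and Lugosi [9], who obtained dimension-free bounds for vector quantizers by applying contraction once for each codepoint. Our identity is a form of Lindley's recursion for waiting times in a queue [10]. Removing nested nonlinearities one at a time is familiar from the analysis of neural networks [11], where small layers can lead to bounds independent of the depth [12]. What we add is the observation that, when this is done with the *increments* of the squared distance along a curve, the costs add up to a multiple of the length.

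The proof needs no cover, exponential inequality, union bound, or chaining. It also gives more than the original, since the estimation term no longer grows with $k$ and no constant depends on the dimension.

## 2 LEARNING CURVES OF BOUNDED LENGTH

Let $X$ be a random vector in $\mathbb R^d$ with distribution $\mu$, and fix $L>0$. Any curve of length at most $L$ can be traversed at constant speed in unit time, so we regard it as a map $f:[0,1]\to\mathbb R^d$ with $\|f(s)-f(t)\|\le L|s-t|$. Write

$$\Delta(x,f)=\min_t\|x-f(t)\|^2,\qquad \Delta(f)=\int\Delta(x,f)\,\mu(dx).$$

**Definition 1** ([2])**.** *Let $\Delta^*$ be the infimum of $\Delta(f)$ over all curves in $\mathbb R^d$ of length at most $L$. A principal curve of length $L$ is one of these curves whose loss equals $\Delta^*$.*

KKLZ show that the infimum is attained, but we use only the number $\Delta^*$.

Suppose that $X$ lies almost surely in a closed, bounded, convex set $K$ of diameter $D$. Let $\mathcal S$ be the class of curves in $K$ of length at most $L$, and let $\mathcal S_k\subset\mathcal S$ consist of the polygonal lines with $k$ (possibly degenerate) segments. Given independent copies $X_1,\dots,X_n$ of $X$, put

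$$\Delta_n(f)=\frac1n\sum_{i=1}^n\Delta(X_i,f).$$

On $\mathcal S_k$, both $\Delta_n$ and $\Delta$ are continuous functions of the vertices, which range over a compact set. Hence both have minimizers. The estimator $f_{k,n}$ is any measurably chosen minimizer of $\Delta_n$ over $\mathcal S_k$, and its excess loss is

$$J(f_{k,n})=E\,\Delta(f_{k,n})-\Delta^*,$$

where the expectation is over the training data.

**Lemma 1.** *For every $n\ge1$,*

$$E\sup_{f\in\mathcal S}\big(\Delta(f)-\Delta_n(f)\big)\le\frac{8D(D+L)}{\sqrt n}.$$

Appendix A contains the proof. It is based on the following identity, in which $\varphi(s)=\min(s,0)$ and $b_0,\dots,b_m$ are real numbers, $m\geq 1$:

$$\min_{0\le j\le m}b_j-b_0=\varphi\Big((b_1-b_0)+\big(\min_{1\le j\le m}b_j-b_1\big)\Big).\tag{1}$$

To verify it, cancel $b_1$ on the right. We take for $b_j$ the squared distance from $x$ to $f(j/m)$. Each use of (1) then splits off one increment, at a cost of at most $4D(L/m)/\sqrt n$ in Rademacher average, while the 1-Lipschitz function $\varphi$ costs nothing. The total for $m$ steps does not depend on $m$.

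**Theorem 1.** *Let $X$ lie almost surely in a closed, bounded, convex set $K\subset\mathbb R^d$ of diameter $D$. For all $k,n\ge1$,*

$$J(f_{k,n})\le\frac{DL}{k}+\frac{8D(D+L)}{\sqrt n}.\tag{2}$$

*In particular, if $k$ is proportional to $n^{1/3}$, then $J(f_{k,n})=O(n^{-1/3})$.*

The last assertion is Theorem 1 of [2], with the same hypotheses and the same estimator. We prove (2) in Appendix B. Its first term comes from inscribing a polygonal line in a curve, as in [2], and its second term comes from Lemma 1.

**Remark (Comparison with vector quantizers).** For $m$ unrestricted codepoints, the argument of [9] pays a term of order $D^2/\sqrt n$ for each one, so its bound becomes useless as $m\to\infty$. Points sampled along a curve have an order in which neighbors are close. Identity (1) charges each point only for the step from its predecessor.

Note that (2) gives the rate $O(n^{-1/2})$ whenever $k\ge\sqrt n$. For fixed $d$, this exponent can also be reached by inserting the entropy bound of [4] into Dudley's chaining inequality (see [7]), with a constant that depends on $d$. We claim no novelty for the exponent itself.

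Finally, KKLZ supplement their theorem with a bound that holds with high probability. The counterpart here is that, for $0<\delta<1$, with probability at least $1-\delta$,

$$\Delta(f_{k,n})-\Delta^*\le\frac{DL}{k}+\frac{8D(D+L)}{\sqrt n}+D^2\sqrt{\frac{2\log(1/\delta)}{n}}.\tag{3}$$

This is derived at the end of Appendix B and is not needed for Theorem 1.

## 3 CONCLUSION

The learning rate for length-constrained principal curves follows from a recursion for the minimum, with no estimate of how many curves there are. The proof also separates the roles of the two parameters of the estimator. For a given diameter, the length constraint alone controls the estimation error, and the number of segments is needed only for approximation.

## APPENDIX A

Translate $K$ so that it contains the origin. Then $\|x\|\le D$ for all $x\in K$.

**Sampling a Curve**

For $x,u,v\in K$,

$$\|x-v\|^2-\|x-u\|^2=\langle u-v,\;2x-u-v\rangle\le2D\|u-v\|.\tag{A.1}$$

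Let $f\in\mathcal S$ and $m\ge1$. Every point of $f$ is within $L/(2m)$ of one of the points $f(j/m)$, so (A.1) gives

$$\Delta(x,f)\le\min_{0\le j\le m}\|x-f(j/m)\|^2\le\Delta(x,f)+\frac{DL}{m},\qquad x\in K.\tag{A.2}$$

**Rademacher Averages**

Fix $x_1,\dots,x_n\in K$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform random signs. For a nonempty, uniformly bounded class $\mathcal G$ of real functions on $K$, set

$$R(\mathcal G)=E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(x_i).$$

Clearly, $R$ is monotone under inclusion and vanishes on a class with one element. Moreover, for any 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$,

$$R(\mathcal G+\mathcal G')=R(\mathcal G)+R(\mathcal G'),\qquad R(\varphi\circ\mathcal G)\le R(\mathcal G),\tag{A.3}$$

where $\mathcal G+\mathcal G'$ is the class of all sums $g+g'$ with $g\in\mathcal G$ and $g'\in\mathcal G'$. The equality is immediate. For the inequality (contraction), let $c:\mathcal G\to\mathbb R$ be bounded and average over the single sign $\sigma_i$:

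$$\begin{aligned}
E\sup_g\big[c(g)+\sigma_i\varphi(g(x_i))\big]
&=\tfrac12\sup_{g,g'\in\mathcal G}\big[c(g)+c(g')+\varphi(g(x_i))-\varphi(g'(x_i))\big]\\
&\le\tfrac12\sup_{g,g'\in\mathcal G}\big[c(g)+c(g')+|g(x_i)-g'(x_i)|\big]\\
&=E\sup_g\big[c(g)+\sigma_ig(x_i)\big].
\end{aligned}$$

In the last step, the absolute value can be dropped because $g$ and $g'$ may be interchanged. Apply this for $i=1,\dots,n$ in turn, conditioning on the other signs and taking for $c(g)$ the sum of the other $n-1$ terms. This removes $\varphi$ from every term and proves (A.3).

**Proof of Lemma 1.** We bound $R$ for a single step, then for a chain of steps, and then for a curve.

*One step.* Let $\mathcal A_h$ be the class of functions $x\mapsto\|x-v\|^2-\|x-u\|^2$ with $u,v\in K$ and $\|u-v\|\le h$. By the equality in (A.1) and the Cauchy–Schwarz inequality,

$$R(\mathcal A_h)\le\frac hn\,E\Big[\,2\Big\|\sum_i\sigma_ix_i\Big\|+2D\Big|\sum_i\sigma_i\Big|\,\Big]\le\frac{4Dh}{\sqrt n},\tag{A.4}$$

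since $E\|\sum_i\sigma_ix_i\|^2=\sum_i\|x_i\|^2\le nD^2$ and $E(\sum_i\sigma_i)^2=n$.

*A chain.* Let $\mathcal C_{m,h}$ be the class of functions

$$x\mapsto\min_{0\le j\le m}\|x-v_j\|^2-\|x-v_0\|^2,$$

where $v_0,\dots,v_m\in K$ and $\|v_j-v_{j-1}\|\le h$ for $1\le j\le m$. Then $\mathcal C_{0,h}=\{0\}$. Identity (1), with $b_j=\|x-v_j\|^2$ and $\varphi(s)=\min(s,0)$, shows that

$$\mathcal C_{m,h}\subset\varphi\circ(\mathcal A_h+\mathcal C_{m-1,h}).$$

By (A.3) and induction on $m$,

$$R(\mathcal C_{m,h})\le m\,R(\mathcal A_h).\tag{A.5}$$

*A curve.* Let $\mathcal F=\{\Delta(\cdot,f):f\in\mathcal S\}$. The minimum in (A.2) is the sum of the fixed function $\|x\|^2$, the function $\|x-f(0)\|^2-\|x\|^2\in\mathcal A_D$, and a member of $\mathcal C_{m,L/m}$. It differs from $\Delta(x,f)$ by at most $DL/m$. Hence, by (A.3)–(A.5),

$$R(\mathcal F)\le R(\mathcal A_D)+m\,R(\mathcal A_{L/m})+\frac{DL}{m}\le\frac{4D(D+L)}{\sqrt n}+\frac{DL}{m}.$$

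Letting $m\to\infty$ gives $R(\mathcal F)\le4D(D+L)/\sqrt n$, whatever the points $x_1,\dots,x_n\in K$.

It remains to symmetrize. Let $X_1',\dots,X_n'$ be an independent copy of the training data, and take the signs independent of both samples. The suprema below are measurable, being suprema of continuous functions of the data. We have

$$\begin{aligned}
E\sup_{f\in\mathcal S}\big(\Delta(f)-\Delta_n(f)\big)
&\le E\sup_{f\in\mathcal S}\frac1n\sum_i\big(\Delta(X_i',f)-\Delta(X_i,f)\big)\\
&=E\sup_{f\in\mathcal S}\frac1n\sum_i\sigma_i\big(\Delta(X_i',f)-\Delta(X_i,f)\big)\\
&\le\frac{8D(D+L)}{\sqrt n}.
\end{aligned}$$

The first line is Jensen's inequality. The second holds because exchanging $X_i$ with $X_i'$ preserves the joint distribution. For the third, split the supremum in two and apply the bound on $R(\mathcal F)$ to each sample, noting that $-\sigma_1,\dots,-\sigma_n$ are again independent uniform signs. $\square$

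## APPENDIX B

**Proof of Theorem 1.** Fix a minimizer $f_k^*$ of $\Delta$ over $\mathcal S_k$. We compare $f_k^*$ first with $\Delta^*$ and then with $f_{k,n}$.

**Approximation Error.** The nearest-point projection onto the closed convex set $K$ is 1-Lipschitz and fixes $K$. Projecting a curve therefore increases neither its length nor its distance from any point of $K$, and so $\Delta^*=\inf_{f\in\mathcal S}\Delta(f)$.

For $f\in\mathcal S$, consider the polygonal line with vertices $f(0),f(1/k),\dots,f(1)$. It lies in $K$ by convexity, and its segments have length at most $L/k$, so it belongs to $\mathcal S_k$. By (A.2) with $m=k$, its loss is at most $\Delta(f)+DL/k$. Taking the infimum over $f$ gives

$$\Delta(f_k^*)-\Delta^*\le\frac{DL}{k}.\tag{B.1}$$

**Estimation Error.** Since $\Delta_n(f_{k,n})\le\Delta_n(f_k^*)$,

$$\Delta(f_{k,n})-\Delta(f_k^*)\le\sup_{f\in\mathcal S}\big(\Delta(f)-\Delta_n(f)\big)+\big(\Delta_n(f_k^*)-\Delta(f_k^*)\big).\tag{B.2}$$

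The last term has mean zero because $f_k^*$ does not depend on the data. Taking expectations, applying Lemma 1, and adding (B.1) proves (2). If $k\ge cn^{1/3}$ for a constant $c>0$, then

$$0\le J(f_{k,n})\le\Big(\frac{DL}{c}+8D(D+L)\Big)n^{-1/3}.\qquad\square$$

**Proof of (3).** We may assume $D>0$. McDiarmid's inequality [13] states that if a function $Z$ of $n$ independent variables changes by at most $a$ when any one variable is changed, then $P\{Z>EZ+t\}\le e^{-2t^2/(na^2)}$ for all $t>0$. Let $Z$ be the right side of (B.2). Since $0\le\Delta(x,f)\le D^2$ for $x\in K$ and $f\in\mathcal S$, we can take $a=2D^2/n$. The choice $t=D^2\sqrt{2\log(1/\delta)/n}$, together with Lemma 1 and (B.1), gives (3). $\square$
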